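# Forecasting unobserved variants from admixed cohorts without a matched sample

Claude

*Autonomous unpublished manuscript*

## Introduction

A sequencing project is planned with data from an earlier one, and the two seldom have the same ancestry. When Zou et al. [1] forecast the variants that 500K U.S. individuals would carry, they first cut their cohort from 58,758 to 33,778 people so that it matched the census. Matching is expensive when few sequenced people resemble the target. It is impossible when the target is not a mixture of the sequenced groups, for example when an ancestry of interest has been observed only inside admixed genomes.

For a matched sample, the limits of forecasting are well understood: the cohort can be extrapolated by a logarithmic factor, and a $T$-fold extrapolation has error exponent $1/T$ for $T\ge2$ [2–4]. For several groups, the guarantee of [5] requires the target to be a nonnegative combination of the groups, and it is governed by the group that must be enlarged the most. Here we ask how much accuracy is necessarily lost to ancestry mismatch. In the admixture model with known ancestry proportions, the loss is far smaller than matching or reweighting suggests.

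## Results

We consider $n$ possible variants with arbitrary frequencies in any number of ancestral populations. Each sequenced group is a known mixture of these ancestries, and the variant counts are independent Poisson variables. The goal is to estimate the fraction of the $n$ variants that a target cohort will contain.

Three numbers describe the mismatch. The first is the largest factor $T\ge2$ by which the amount of any one ancestry grows. The second is the ratio $\kappa$ of the largest growth factor to the smallest. The third is the variance inflation $D$ of the signed weights that balance the sample to the target. It is finite whenever the target ancestry lies in the linear span of the sampled ones. Let $\theta>0$ solve

$$T\theta+(\kappa-1)\sinh^2\!\big(\tfrac12\theta\log 6D\big)=1 .$$

We give an explicit estimator whose root mean squared error is at most $C(1+\theta\log n)^2n^{-\theta}$, with $C$ an absolute constant (Theorem 2.1). The same exponent holds for each fixed entry of the target's site frequency spectrum when $T\ge4$.

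When the target extends the present cohort, so that we are counting new variants, the equation gives

$$1/\theta\le T+\tfrac12\log^2(6D).$$

Mismatch therefore *adds* at most a squared logarithm to the extrapolation factor. No sequenced individual needs to resemble the target.

The equation is sharp in the following sense. Take any design with two ancestries, a target that extends the present cohort, and $\kappa\ge2$. As $\theta\to0$ and $\theta\log n\to\infty$, the minimax error is $n^{-(1+o(1))\theta}$. For these designs, consistent forecasting is possible if and only if

$$T+\sqrt\kappa\,\log 6D=o(\log n).$$

With any number of ancestries, if $\sqrt\kappa\log 6D=o(T)$ and $T=o(\log n)$, the minimax exponent is $(1+o(1))/T$, as for a perfectly matched sample (Corollary 2.3).

For example, suppose that $k$ alleles come from an even two-way admixture, except for a fraction $\delta$ drawn from one of the two source populations. Extrapolating this matched panel by itself reaches about $\delta k\log n$ further alleles of that source. The full data reach order $k\log n$, even when $\delta$ is as small as $e^{-\sqrt{\log n}}$.

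## Discussion

What mainly limits a long-range forecast is the total amount of each ancestry that has been sequenced. How that ancestry is divided among individuals enters only through $\log D$. The guarantee transfers to binomial sampling with large groups, and errors in the ancestry proportions are not amplified by any power of $n$ (Proposition 2.5).

These are worst-case rates. We have not tuned the constants or tested the estimator on data, and the bounds are not numerically informative at the size of the cohort in [1]. We do not determine the exact exponent at fixed $\theta$. With three or more ancestries and very large $D$, particular designs may allow better rates than ours.

# Supplementary Note

## 1 Preliminaries

**The model.** We use the admixture model of [6]. Variant $s\in\{1,\dots,n\}$ has an unknown vector $p_s\in[0,\infty)^d$ of rates in $d$ ancestries. Group $j\in\{1,\dots,G\}$ has $k_j$ alleles and a known probability vector $q_j$ of ancestry proportions. A group may be a single individual. We observe independent counts

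$$N_{sj}\sim\mathrm{poi}\big(k_j\langle q_j,p_s\rangle\big).$$

Let $K=\sum_jk_jq_j$ be the ancestry totals of the sample, and let $R$ be those of the target cohort. Both are assumed to have positive coordinates.

**Definition 1.1.** *The expected fraction of variants absent from the target, and its minimax error, are*

$$Z(R)=\frac1n\sum_se^{-\langle R,p_s\rangle},\qquad \mathcal E=\inf_{\hat Z}\ \sup_{p_1,\dots,p_n}\big(\mathbb E(\hat Z-Z(R))^2\big)^{1/2}.$$

The target is expected to contain $n(1-Z(R))$ distinct variants. If it consists of the present cohort and further alleles, the expected number of new variants is $n(Z(K)-Z(R))$. The fraction of variants not yet observed estimates $Z(K)$ to within $n^{-1/2}$, so both questions reduce to $Z(R)$.

**Definition 1.2.** *Let $T=\max_iR_i/K_i$, $t=\min_iR_i/K_i$ and $\kappa=T/t$. Put*

$$B=\frac{2R-(T+t)K}{T-t},$$

*so that $|B_i|\le K_i$. Real weights $w_j$ are **balancing** if $\sum_jw_jk_jq_j=B$. The **design effect** is*

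$$D=\min_{w\text{ balancing}}\ \max_i\ \frac1{K_i}\sum_jw_j^2k_jq_{ji}.$$

Throughout we assume that $T\ge2$, that $\kappa>1$, and that $R$ lies in the linear span of the $q_j$, so that balancing weights exist. A target that extends the present cohort has $t\ge1$.

Let $+$ and $-$ denote ancestries attaining $T$ and $t$. Define

$$\alpha_j=\frac{k_jq_{j+}}{K_+},\quad \beta_j=\frac{k_jq_{j-}}{K_-},\quad \pi_j=\frac{\alpha_j+\beta_j}2,\quad v_j=\frac{\alpha_j-\beta_j}{\alpha_j+\beta_j},\quad \sigma^2=\sum_j\pi_jv_j^2,$$

with $0/0=0$. Then $\sum_j\pi_jv_j=0$ and $\sigma\le1$. Balancing weights satisfy $\sum_j\pi_jv_jw_j=1$, so $D\ge\sigma^{-2}\ge1$ by Cauchy–Schwarz. When $d=2$, the weights $v_j/\sigma^2$ are balancing, and hence

$$\sigma^{-2}\le D\le2\sigma^{-2}.\tag{1}$$

**Definition 1.3.** *For $\Delta>0$, let $\theta(T,\kappa,\Delta)$ be the positive root of*

$$T\theta+(\kappa-1)\sinh^2(\theta\Delta/2)=1.\tag{2}$$

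*Unless stated otherwise, $\Delta=\log6D$ and $\theta=\theta(T,\kappa,\Delta)$.*

The left side of (2) is convex and increasing, and it vanishes at zero. In particular $\theta\le1/T\le1/2$.

**Example 1.4.** Take two ancestries and two equal groups that carry 30% and 50% of ancestry $+$. Add unadmixed individuals of that ancestry until $T=\kappa=15$. Reweighting the groups to this target requires the multipliers $-27$ and $40.2$, so no matched subsample exists. Here $w=(-5,4.6)$, $D=23.4$ and $1/\theta\approx19.4$. We obtain the exponent of a matched 19.4-fold extrapolation.

**Example 1.5.** Take $(1-\delta)k$ alleles of ancestry $(\frac12,\frac12)$ and $\delta k$ of ancestry $(1,0)$. Then $\sigma^2=\delta$. By Corollary 2.3 below, the yield of $k'\ge k$ further alleles of ancestry $(1,0)$ can be forecast consistently if and only if

$$k'/k=o\Big(\min\Big\{\log n,\ \frac{\log^2n}{\log^2(6/\delta)}\Big\}\Big).$$

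## 2 The AdmixEst Algorithm

We represent a variant by a point in the plane. Its radius records the expected count in the sample, and its angle records the enrichment of the variant in the target. The probability of being absent from the target is then a Gaussian function of this point. Its Fourier components have a squared radial frequency $\rho$ and an angular index $r$, and each has an unbiased estimator with second moment at most $e^{\rho+|r|\Delta}$. The algorithm keeps the components that can be estimated from $n$ variants.

Let $a=(\kappa-1)/(2T)$ and $b_r(z)=e^{-z}I_r(z)$, where $I_r$ is the modified Bessel function. For $r\in\mathbb Z$ put

$$g_r(\rho)=(Tt)^{-1/2}e^{-\rho/T}b_r(a\rho).$$

Consider a variant with $N$ occurrences in total, and mark each occurrence with the weight $w_j$ of its group. Let $U_l$ be the average, over all sets of $l$ occurrences, of the product of their marks, with $U_0=1$. Write the $r$th Chebyshev polynomial as $\mathrm{Ch}_r(u)=\sum_lc_{rl}u^l$. For $0\le r\le N$ define

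$$H_r(\rho)=\frac{N!}{(N+r)!}\,\rho^rL_{N-r}^{(2r)}(\rho)\cdot\sum_{l=0}^rc_{rl}U_l,$$

where $L$ denotes the generalized Laguerre polynomial. Set $H_r=0$ for $r>N$.

**Algorithm AdmixEst.**

Input: the counts, $n$, $T$, $t$, and balancing weights attaining $D$.

- Set $S=\log(n/\kappa)$. If $\theta S<2$, return $0$. Otherwise set $\theta_0=\theta-1/S$ and $y=\theta_0\Delta$.
- For $\rho\ge0$ let $h=\theta_0(S-\rho)$. If $h<1$, set $\lambda_r(\rho)=0$ for all $r$. Otherwise set
$$\lambda_r(\rho)=1-\cosh(ry)\,\mu_h(ry).$$
Here $\mu_h$ is the even function that equals $\operatorname{sech}$ on $[h,\infty)$ and equals the tangent line of $\operatorname{sech}$ at $h$ on $[0,h]$.
- Give each of the $n$ variants, including those with $N=0$, the score
$$\Psi=\int_0^S\sum_{r\in\mathbb Z}(-1)^r\lambda_r(\rho)\,g_r(\rho)\,H_{|r|}(\rho)\,d\rho.$$

Output: the average score, clipped to $[0,1]$.

The sum is finite, because $\lambda_r(\rho)=0$ when $\rho+|r|\Delta\ge S$.

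### 2.1 Performance Guarantees

The letter $C$ denotes absolute constants.

**Theorem 2.1.** *For all $p_1,\dots,p_n$, AdmixEst estimates $Z(R)$ with root mean squared error at most*

$$C(1+\theta\log n)^2\,n^{-\theta}.$$

*If $t\ge1$, then $1/\theta\le T+\Delta^2/2$.*

**Theorem 2.2.** *For each $\varepsilon>0$ there are $c_\varepsilon,\sigma_\varepsilon>0$ such that the following hold for every design and target.*

*(a) $\mathcal E\ge c_\varepsilon n^{-(1+\varepsilon)/T}-Cn^{-1/2}$.*

*(b) If $t\ge1$ and $\sigma\le\sigma_\varepsilon$, then, with $\theta_*=\theta(T,\kappa,\log\sigma^{-2})$,*

$$\mathcal E\ge c_\varepsilon(n/\sigma^2)^{-(1+\varepsilon)\theta_*}-Cn^{-1/2}.$$

**Corollary 2.3.** *Let $n\to\infty$, with the design and target allowed to vary.*

*(a) For any number of ancestries, if $\sqrt\kappa\Delta=o(T)$ and $T=o(\log n)$, then $\mathcal E=n^{-(1+o(1))/T}$.*

*(b) Suppose $d=2$, $t\ge1$ and $\kappa\ge2$. Then $\mathcal E\to0$ if and only if $T+\sqrt\kappa\Delta=o(\log n)$. If this condition holds and $\theta\to0$, then $\mathcal E=n^{-(1+o(1))\theta}$.*

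**Corollary 2.4.** *Let $T\ge4$ and $m\ge1$. The expected fraction of variants occurring exactly $m$ times in the target,*

$$\frac1n\sum_se^{-\langle R,p_s\rangle}\frac{\langle R,p_s\rangle^m}{m!},$$

*can be estimated with root mean squared error at most $C_m(1+\theta\log n)^{2m+3}n^{-\theta}$.*

The last statement covers inexact ancestry information and the binomial sampling used in [1].

**Proposition 2.5.**

*(a) Let the counts be independent Poisson variables with arbitrary means $x_{sj}$, and put $X_s=\sum_jx_{sj}$. Let the quantity to be estimated be $n^{-1}\sum_se^{-Y_s}$, where $Y_s=\frac12X_s(T+t+(T-t)u_s)$ and $|u_s|\le1$. Suppose that $D\ge1$ and that, for every $s$,*

$$\Big|\sum_jw_jx_{sj}-u_sX_s\Big|\le\eta X_s,\qquad \sum_jw_j^2x_{sj}\le DX_s.$$

*Then AdmixEst with weights $w/(1+\eta)$ satisfies the error bound of Theorem 2.1 with $\kappa\eta$ added.*

*(b) Let $p_s\in[0,1]^d$, and let $N_{sj}$ be binomial with $k_j$ trials and probability $\langle q_j,p_s\rangle$. If $0<\varepsilon<1$ and every $k_j\ge4\varepsilon^{-2}\log(nG)$, then error $C(1+\theta\log n)^2n^{-(1-\varepsilon)\theta}$ is achievable. If $K_\pm\ge\sqrt n\log^2n$, then Theorem 2.2 holds for sufficiently large $n$. The expected fraction of variants absent from a binomially sampled target differs from $Z(R)$ by at most $1/\min_iR_i$.*

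## 3 Related works

Nonparametric extrapolation of discovery curves goes back to Good and Toulmin [7]. Logarithmic extrapolation factors were obtained in [1–3]. Polyanskiy and Wu [4] found the exponent $1/T$ for species sampling from one population, where $n$ denotes the sample size. Theorem 2.2(a) is the counterpart of their lower bound in our normalization. We include a proof because we need it without logarithmic losses. Eriksson [8] refines the logarithmic factors and treats observations that are sets of bounded size. In all of these works, the future sample comes from the same population as the present one.

The closest work is that of Raghunathan, Valiant and Zou [5]. They enlarge group $j$ by a factor $t_j\ge0$ and obtain an exponent of order $1/\max_jt_j$, independent of the number of groups. They assume no relation between the groups. Their result does not apply to Example 1.4, and its exponent in Example 1.5 is of order $\delta/T$. Under the admixture model we obtain at least $1/(T+\frac12\log^2(12/\delta))$. To our knowledge, neither a guarantee of this kind nor equation (2) has appeared before.

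Several of our tools are borrowed. Balancing weights come from survey calibration [9]. Chebyshev polynomials are used for unseen estimation in [1, 10], and Bessel or Laguerre functions appear in [2, 4]. Treating a Poisson rate as a squared radius in the plane is standard in quantum optics [11]. The martingale in Lemma 4.4 is the Cramér–Lundberg argument of ruin theory [12], and the final testing step is Le Cam's method.

## 4 Proofs of the Guarantees

We first write the quantity of interest as a Gaussian and estimate its Fourier components. We then bound the bias and variance of AdmixEst. For the lower bound, we build two priors that differ only in components that the data cannot detect.

### 4.1 A Gaussian representation

Fix a variant with rate vector $p$. Let $X=\langle K,p\rangle$ and $u=\langle B,p\rangle/X\in[-1,1]$, with $u=0$ if $X=0$. Write $u=\cos2\varphi$ and $x=\sqrt X(\cos\varphi,\sin\varphi)$. By the definition of $B$,

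$$\langle R,p\rangle=Tx_1^2+tx_2^2.$$

The generating function of the modified Bessel functions is

$$\sum_{r\in\mathbb Z}b_r(z)e^{r\zeta}=e^{z(\cosh\zeta-1)},\qquad\zeta\in\mathbb C.\tag{3}$$

It shows that

$$g(\rho,\psi):=(Tt)^{-1/2}e^{-\rho/T-a\rho(1-\cos2\psi)}=\sum_rg_r(\rho)e^{2\mathrm ir\psi}.$$

Put $\xi=\sqrt\rho(\cos\psi,\sin\psi)$. Since $1/T+2a=1/t$, the exponent in $g$ equals $-\xi_1^2/T-\xi_2^2/t$. The Fourier formula for a Gaussian therefore reads

$$e^{-Tx_1^2-tx_2^2}=\int_0^\infty\!\!\int_0^{2\pi}g(\rho,\psi)e^{2\mathrm i\xi\cdot x}\,\frac{d\psi}{2\pi}\,d\rho.\tag{4}$$

We also use Bessel's integral

$$\int_0^{2\pi}e^{2\mathrm ir\psi}e^{2\mathrm i\xi\cdot x}\,\frac{d\psi}{2\pi}=(-1)^rJ_{2|r|}(2\sqrt{\rho X})\,e^{2\mathrm ir\varphi}.\tag{5}$$

In this notation, (2) becomes

$$\theta+a(\cosh\theta\Delta-1)=1/T.\tag{6}$$

**Lemma 4.1.** *For $r\ge0$, we have $\mathbb EH_r(\rho)=J_{2r}(2\sqrt{\rho X})\cos2r\varphi$ and $\mathbb EH_r(\rho)^2\le e^{\rho+r\Delta}$.*

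*Proof.* The total count $N$ is $\mathrm{poi}(X)$. Given $N$, the marks in random order are independent, with mean $u$ and second moment

$$X^{-1}\sum_jw_j^2k_j\langle q_j,p\rangle\le D.$$

Given $N\ge r$, each $U_l$ with $l\le r$ thus has mean $u^l$ and $L^2$ norm at most $D^{l/2}$. Moreover $\sum_l|c_{rl}|=|\mathrm{Ch}_r(\mathrm i)|\le(1+\sqrt2)^r\le6^{r/2}$. So $\sum_lc_{rl}U_l$ has conditional mean $\mathrm{Ch}_r(u)=\cos2r\varphi$ and conditional second moment at most $(6D)^r$.

For the other factor of $H_r$ we use two classical facts:

$$\sum_{k\ge0}\frac{X^kL_k^{(2r)}(\rho)}{(k+2r)!}=\frac{e^XJ_{2r}(2\sqrt{\rho X})}{(\rho X)^r},\qquad \sqrt{\frac{k!}{(k+2r)!}}\,\rho^re^{-\rho/2}\big|L_k^{(2r)}(\rho)\big|\le1.$$

The first is [13, (5.1.16)]. In the second, the left side is the modulus of a matrix entry of the unitary displacement operator [11]. Take $k=N-r$. The first fact gives the mean of $H_r$. The second bounds the Laguerre factor of $H_r$ by

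$$e^{\rho/2}\frac{N!}{\sqrt{(N-r)!(N+r)!}}\le e^{\rho/2}.\qquad\square$$

### 4.2 Bias and variance

Assume $\ell:=\theta S\ge2$. Since $\theta_0=(1-1/\ell)\theta$, convexity and (6) give

$$\frac1T-\theta_0-a(\cosh y-1)\ge\frac1{\ell T}.\tag{7}$$

**Lemma 4.2.** $|\mathbb E\Psi-e^{-\langle R,p\rangle}|\le2e\,\ell(1+\ell)e^{-\ell}$.

*Proof.* By (4), (5) and Lemma 4.1, the bias is at most $\int_0^\infty\|E_\rho\|_1\,d\rho$, where

$$E_\rho(\psi)=\sum_r(1-\lambda_r(\rho))g_r(\rho)e^{2\mathrm ir\psi}$$

and the norm is taken with respect to $d\psi/2\pi$. We compare $E_\rho$ with

$$F_\rho(\psi)=\operatorname{Re}g(\rho,\psi+\mathrm iy/2)=\sum_r\cosh(ry)g_r(\rho)e^{2\mathrm ir\psi}.$$

Integrating the modulus of $g(\rho,\psi+\mathrm iy/2)$ gives

$$\|F_\rho\|_1\le A(\rho):=(Tt)^{-1/2}e^{-\rho/T-a\rho}I_0(a\rho\cosh y).$$

Suppose $h=\theta_0(S-\rho)\ge1$. The function $\operatorname{sech}$ is convex on $[1,\infty)$, so $\mu_h$ is convex and decreases to zero on $[0,\infty)$. By Pólya's criterion, it is the Fourier transform of a positive measure of mass $\mu_h(0)\le2(1+h)e^{-h}$. Hence $E_\rho$ is an integral of translates of $F_\rho$ against this measure. As $h\le\ell$,

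$$\|E_\rho\|_1\le2(1+\ell)e^{-\theta_0(S-\rho)}A(\rho).$$

The same bound holds when $h<1$. In that case $\|E_\rho\|_1=\|g(\rho,\cdot)\|_1\le A(\rho)$ and $2(1+\ell)e^{-h}\ge1$.

Now apply $\int_0^\infty e^{-\beta\rho}I_0(\alpha\rho)\,d\rho=(\beta^2-\alpha^2)^{-1/2}$ with $\alpha=a\cosh y$ and $\beta=1/T+a-\theta_0$. By (7),

$$\beta-\alpha\ge\frac1{\ell T},\qquad \beta+\alpha\ge\frac1{\ell T}+2a\ge\frac1{\ell t}.$$

Thus $\int_0^\infty e^{\theta_0\rho}A(\rho)\,d\rho\le\ell$. Finally, $e^{-\theta_0S}=e^{1-\ell}$. $\square$

**Lemma 4.3.** $(\mathbb E\Psi^2)^{1/2}\le2e\,\ell^2e^{-\ell}\sqrt n$.

*Proof.* Wherever $\lambda_r(\rho)\ne0$, we have $\rho+|r|\Delta\le S$ and $0\le\cosh(ry)\mu_h(ry)\le1+h$, so $|\lambda_r(\rho)|\le\ell$. Because $\theta_0\le1/2$, Lemma 4.1 gives on this set

$$\big(\mathbb EH_{|r|}(\rho)^2\big)^{1/2}\le e^{(1/2-\theta_0)S}e^{\theta_0\rho+|r|y}.$$

By (3), $\sum_rb_r(a\rho)e^{|r|y}\le2e^{a\rho(\cosh y-1)}$. Minkowski's inequality and (7) then yield

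$$(\mathbb E\Psi^2)^{1/2}\le\frac{2\ell e^{(1/2-\theta_0)S}}{\sqrt{Tt}}\int_0^\infty e^{-\rho/(\ell T)}d\rho=2\ell^2\sqrt\kappa\,e^{S/2}e^{1-\ell}.$$

The lemma follows from $\kappa e^S=n$. $\square$

*Proof of Theorem 2.1.* Equation (2) and $\Delta\ge\log6$ give $\kappa\le1+2/\theta^2$. Hence $\kappa^\theta\le C$. If $\theta S<2$, then $\theta\log n$ is bounded and the error bound is trivial.

Otherwise, the $n$ scores are independent. Lemmas 4.2 and 4.3 bound the error of their average by $C\ell^2e^{-\ell}$, and $e^{-\ell}=\kappa^\theta n^{-\theta}$. Clipping cannot increase the error.

For the last claim, put $\tau=1/\theta$. If $\tau<\Delta/2$, there is nothing to prove. Otherwise, use $\sinh^2z\le2z^2$ on $[0,1]$ and $\kappa\le T\le\tau$:

$$\tau=T+\tau(\kappa-1)\sinh^2\frac{\Delta}{2\tau}\le T+\frac{\Delta^2}2.\qquad\square$$

### 4.3 Indistinguishable populations

We prove Theorem 2.2(b) first. It suffices to obtain $1+C\varepsilon$ in place of $1+\varepsilon$, for small $\varepsilon$ with $1/\varepsilon$ an integer. In this section, $\lesssim$ and $\gtrsim$ hide constants depending only on $\varepsilon$.

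To a point $x\in\mathbb R^2$ associate the variant with $p_+=x_1^2/K_+$, $p_-=x_2^2/K_-$ and all other rates zero. Its data consist of a count $N\sim\mathrm{poi}(|x|^2)$ and $N$ independent group labels. Each label equals $j$ with probability $\pi_j(1+uv_j)$, where $u=(x_1^2-x_2^2)/|x|^2$.

Set

$$T'=T+\varepsilon,\qquad t'=t+\varepsilon,\qquad \gamma=\varepsilon/4,\qquad \Delta'=\log(\gamma/\sigma^2).$$

Choose $\sigma_\varepsilon$ so small that $\Delta'\ge(1+\varepsilon)^{-1}\log\sigma^{-2}>0$. Define $\kappa'$, $a'$ and $g'_r$ from $T'$ and $t'$ as before, and let $\theta'=\theta(T',\kappa',\Delta')$.

Since $t\ge1$, we have $\kappa'-1\ge(\kappa-1)/(1+\varepsilon)$. Substituting $\theta'/(1+\varepsilon)^2$ into the equation for $\theta_*$ therefore makes its left side at most one. So

$$\theta'\le(1+\varepsilon)^2\theta_*.\tag{8}$$

Let $S'>0$ be a level to be chosen later. Put $\ell'=\theta'(S'+\Delta')$ and $M=\ell'+5$.

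The Fourier coefficients have a probabilistic meaning. Let $W$ be a continuous-time simple symmetric random walk with total jump rate $a'$. Let $\Lambda$ be an independent exponential time of mean $T'$. By (3), the pair $(\Lambda,W_\Lambda)$ has joint density $g'_r(\rho)/\sqrt{\kappa'}$.

**Lemma 4.4.** *There are $\rho_1,r_1\ge0$ with $\rho_1+r_1\Delta'\ge(1-\varepsilon)S'$ such that the event*

$$\Omega=\Big\{\max(\rho_1,T')\le\Lambda\le MT',\quad r_1\le|W_\Lambda|\le M\sqrt{\Lambda/t'}\Big\}$$

*has probability $\gtrsim e^{-\ell'}$.*

*Proof.* Let $V_\rho=\rho+\Delta'W_\rho$. By the primed version of (6), $\exp(\theta'V_\rho-\rho/T')$ is a martingale. Let $\tau$ be the first time that $V$ reaches or exceeds $S'$. This time is almost surely finite, and the overshoot is at most $\Delta'$. The stopped martingale is bounded, so

$$\Pr(\Lambda>\tau)=\mathbb Ee^{-\tau/T'}\ge e^{-\ell'}.$$

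Given $\Lambda>\tau$, with probability at least $1/(2e)$ we have both $\Lambda\ge\tau+T'$ and $W_\Lambda\ge W_\tau$. This follows from memorylessness and the symmetry of the walk. Hence

$$\Pr(V_\Lambda\ge S',\ \Lambda\ge T')\ge e^{-\ell'}/(2e).$$

Next, $\Pr(\Lambda>MT')=e^{-M}$. For $\rho\ge T'$, apply (3) with $\zeta=\sqrt{t'/\rho}\le1$. Since $a'\rho(\cosh\zeta-1)\le a't'\le1/2$, Chernoff's bound gives

$$\Pr\big(|W_\rho|>M\sqrt{\rho/t'}\big)\le2e^{1/2-M}.$$

Removing these two exceptional events leaves probability at least $e^{-\ell'}/7$.

Split the remaining event according to the value of $b=\min\{\lfloor\Lambda/(\varepsilon S')\rfloor,1/\varepsilon\}$, and keep the most likely of the $1+1/\varepsilon$ pieces. On that piece, $V_\Lambda\ge S'$ implies the required inequalities with

$$\rho_1=b\varepsilon S',\qquad r_1=\max\{0,1-(b+1)\varepsilon\}\,S'/\Delta'.\qquad\square$$

Write $\rho_0=(1-\varepsilon)\rho_1$ and $r_0=(1-\varepsilon)r_1$. For a signed measure $\nu$, let $\hat\nu(\xi)=\int e^{2\mathrm i\xi\cdot x}d\nu(x)$, and let $\|\nu\|$ be its total variation norm.

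**Lemma 4.5.** *There is a real signed measure $\nu$ on $\mathbb R^2$ with $\|\nu\|\lesssim1$ such that:*

1. *$\hat\nu(\xi)=0$ for $|\xi|^2<\rho_0$;*
2. *$\nu$ annihilates every bounded function whose angular modes $e^{\mathrm im\varphi}$ all have $|m|<2r_0$;*
3. *$\int e^{-T'x_1^2-t'x_2^2}\,d\nu\gtrsim e^{-(1+\varepsilon)\ell'}$.*

*Proof.* Start with the probability measure $\nu_0$ under which $x_1=0$ and $x_2$ is centered normal with variance $M^2/t'$. With $z=M^2\rho/t'$,

$$\hat\nu_0(\xi)=e^{-z(1-\cos2\psi)}=\sum_rb_r(z)e^{2\mathrm ir\psi}.$$

Fix a smooth even function $\chi:\mathbb R\to[0,1]$ that equals one on $[-1+\varepsilon,1-\varepsilon]$ and vanishes outside $(-1,1)$. Apply two filters to $\nu_0$. The first multiplies the Fourier transform by $1-\chi(|\xi|^2/\rho_1)$. The second multiplies the $m$th angular mode by $1-\chi(m/(2r_1))$. A filter is omitted if its parameter is zero. Call the result $\nu$.

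Each filter is the identity minus an integral of translations, or of rotations, against a real integrable kernel. By scaling, the kernel norms are bounded in terms of $\chi$ alone. The filters commute because the first is rotation invariant. This proves the norm bound and the first two properties.

Rotations commute with the Fourier transform, so

$$\hat\nu(\xi)=\sum_rf(\rho,r)\,b_r(z)\,e^{2\mathrm ir\psi},$$

where $0\le f\le1$, and $f=1$ when $\rho\ge\rho_1$ and $|r|\ge r_1$. By (4), the integral in the third property equals

$$\int_0^\infty\sum_rg'_r(\rho)f(\rho,r)b_r(z)\,d\rho=\sqrt{\kappa'}\ \mathbb E\big[f(\Lambda,W_\Lambda)\,b_{W_\Lambda}(M^2\Lambda/t')\big].$$

All terms are nonnegative. On $\Omega$ we have $f=1$, $1\le z\le M^3\kappa'$ and $|W_\Lambda|\le\sqrt z$. The local limit theorem for the random walk gives $b_r(z)\ge c/\sqrt z$ for $|r|\le\sqrt z$ and large $z$. Positivity and continuity extend this to all $z\ge1$. The integral is therefore at least $cM^{-3/2}\Pr(\Omega)\gtrsim e^{-(1+\varepsilon)\ell'}$. $\square$

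Let $\tilde\nu=e^{-\varepsilon|x|^2}\nu$. Let $\omega$ be a prior under which $u=0$ and $|x|^2$ is exponential with rate $\gamma$. Write $P_{\tilde\nu}$ and $P_\omega$ for the corresponding mixtures of the data law of one variant. The first is a signed measure.

**Lemma 4.6.** $\displaystyle\int\Big(\frac{dP_{\tilde\nu}}{dP_\omega}\Big)^2dP_\omega\lesssim\exp\Big(-\frac{(1-\varepsilon)^2}{1+\varepsilon}S'\Big).$

*Proof.* For $0\le l\le N$, let $A_{N,l}=\int F_{N,l}\,d\nu$, where

$$F_{N,l}(x)=e^{-(1+\varepsilon)(x_1^2+x_2^2)}\,\frac{(x_1^2+x_2^2)^{N-l}(x_1^2-x_2^2)^l}{N!}.$$

The angular dependence of $F_{N,l}$ is $\cos^l2\varphi$, so $A_{N,l}=0$ for $l<r_0$.

The function $F_{N,l}$ is entire. At $x+\mathrm i\eta$, both quadratic factors have modulus at most $|x|^2+|\eta|^2$. Using $z^N/N!\le(1+2\gamma)^{-N}e^{(1+2\gamma)z}$ for $z\ge0$, we get

$$|F_{N,l}(x+\mathrm i\eta)|\le(1+2\gamma)^{-N}e^{-\varepsilon|x|^2/2+(2+2\varepsilon)|\eta|^2}.$$

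Shifting the Fourier integral by $\eta=\xi/(2+2\varepsilon)$ gives

$$|\hat F_{N,l}(\xi)|\lesssim(1+2\gamma)^{-N}e^{-|\xi|^2/(2+2\varepsilon)}.$$

Fourier inversion and Lemma 4.5 now imply

$$|A_{N,l}|\lesssim(1+2\gamma)^{-N}e^{-\rho_0/(2+2\varepsilon)}.\tag{9}$$

Under $P_\omega$, the count equals $N$ with probability $\gamma(1+\gamma)^{-N-1}$, and the labels $j_1,\dots,j_N$ are independent with law $\pi$. Expand the likelihood factor $\prod_b(1+uv_{j_b})$ over subsets of the labels. Products of the $v_{j_b}$ over different subsets are orthogonal, and a product of $l$ of them has second moment $\sigma^{2l}$. The integral in the lemma therefore equals

$$\sum_N\frac{(1+\gamma)^{N+1}}\gamma\sum_{r_0\le l\le N}\binom Nl\sigma^{2l}A_{N,l}^2.$$

Since $\sigma^2=\gamma e^{-\Delta'}$, we have $\sum_{l\ge r_0}\binom Nl\sigma^{2l}\le e^{-r_0\Delta'}(1+\gamma)^N$. Together with (9), this bounds the sum by a constant times

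$$e^{-\rho_0/(1+\varepsilon)-r_0\Delta'}\sum_N\Big(\frac{1+\gamma}{1+2\gamma}\Big)^{2N}.$$

The series converges, and $\rho_0+r_0\Delta'\ge(1-\varepsilon)^2S'$. $\square$

*Proof of Theorem 2.2.* For (b), take

$$S'=\frac{1+\varepsilon}{(1-\varepsilon)^2}(\log n+C_\varepsilon),$$

with $C_\varepsilon$ so large that the integral in Lemma 4.6 is at most $1/(10n)$. Then $|\tilde\nu(\mathbb R^2)|\le n^{-1/2}$ by Cauchy–Schwarz.

Let $\tilde\nu_\pm$ be the positive and negative parts of $\tilde\nu$, and let $\Gamma=2\max(1,\|\nu\|)\lesssim1$. Define the priors

$$\Pi_\pm=\frac{\tilde\nu_\pm}\Gamma+\Big(1-\frac{\tilde\nu_\pm(\mathbb R^2)}\Gamma\Big)\omega.$$

Both dominate $\omega/2$, and their difference is $(\tilde\nu-\tilde\nu(\mathbb R^2)\omega)/\Gamma$. The $\chi^2$ divergence between their one-variant data laws is therefore at most $1/(20n)$. If the $n$ variants are drawn independently from $\Pi_+$, or independently from $\Pi_-$, the two laws of the full data are within total variation distance $1/4$.

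By Lemma 4.5, the two prior means of $Z(R)$ differ by at least $c_\varepsilon e^{-(1+\varepsilon)\ell'}-n^{-1/2}$. Under one of the priors, any estimator misses the prior mean by at least half this gap with probability at least $3/8$. Under either prior, $Z(R)$ has standard deviation at most $n^{-1/2}$. After decreasing $c_\varepsilon$, we conclude that

$$\mathcal E\ge c_\varepsilon e^{-(1+\varepsilon)\ell'}-Cn^{-1/2}.$$

By (8) and $\theta'\le1/2$, we have $\ell'\le(1+C\varepsilon)\theta_*\log(n/\sigma^2)+O_\varepsilon(1)$. This proves (b).

For (a), associate to $x$ the variant with $p_+=|x|^2/K_+$ and all other rates zero. The labels now have a law independent of $x$ and can be discarded. Repeat the construction with $t'=T'$ and $\Delta'=1$. Then $W\equiv0$, $\theta'=1/T'$ and $r_1=0$. Only the terms with $l=0$ appear in Lemma 4.6, so no condition on $\sigma$ is needed. The testing argument is unchanged, and $\ell'\le(1+C\varepsilon)T^{-1}\log n+O_\varepsilon(1)$. $\square$

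### 4.4 Proofs of the corollaries

*Proof of Corollary 2.3.* In (a), $\theta\le1/T$ shows that the second term of (2) tends to zero. Hence $T\theta\to1$. Also $T\to\infty$ and $\theta\log n\to\infty$. Theorems 2.1 and 2.2(a) give the claim.

In (b), $\kappa\ge2$ implies $\sinh(\theta\Delta/2)\le1$. In this range $z^2\le\sinh^2z\le2z^2$, so (2) gives

$$1\le\theta\,(T+\sqrt\kappa\Delta)\le4.$$

The stated condition is thus equivalent to $\theta\log n\to\infty$, and Theorem 2.1 gives both upper bounds.

For the lower bounds, consider any subsequence on which $\theta\to0$. After passing to a further subsequence, one of two cases holds.

- If $\sigma$ is bounded away from zero, then $\Delta$ is bounded by (1). Since $\kappa\le T$, the second term of (2) is $O(T\theta^2)=O(\theta)$. So $T\theta\to1$, and we apply Theorem 2.2(a).
- If $\sigma\to0$, then $\Delta/\log\sigma^{-2}\to1$ by (1). Comparing the two equations gives $\theta\le\theta_*\le\theta\Delta/\log\sigma^{-2}$. Moreover $\sigma^{2\theta_*}$ is bounded away from zero, because $\kappa\ge2$. We apply Theorem 2.2(b).

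In both cases, for every $\varepsilon>0$ we eventually have $\mathcal E\ge c_\varepsilon n^{-(1+\varepsilon)\theta}$. This gives the exponent when $\theta\log n\to\infty$. It also keeps $\mathcal E$ from tending to zero along any subsequence where $\theta\log n$ is bounded. $\square$

*Proof of Corollary 2.4.* The quantity to be estimated is $(-1)^mf^{(m)}(1)/m!$, where $f(z)=Z(zR)$. For $z\in[\frac12,1]$, replacing $R$ by $zR$ leaves $\kappa$ and $D$ unchanged and does not decrease $\theta$. So $f(z)$ can be estimated with error $e_n=C(1+\theta\log n)^2n^{-\theta}$.

The function $f$ is analytic and bounded by one on $\operatorname{Re}z>0$. This region contains the Bernstein ellipse of parameter $5$ around $[\frac12,1]$, so the $l$th Chebyshev coefficient of $f$ is at most $2\cdot5^{-l}$ in modulus [14, Theorem 8.1].

Let $P$ be the truncation of the Chebyshev series at degree $J=m+\lceil\theta\log n\rceil$. On the interval, $|f-P|\le C5^{-J}$. Markov's inequality for polynomials gives $|f^{(m)}(1)-P^{(m)}(1)|\le C_mJ^{2m}5^{-J}$.

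Interpolate the estimates of $f$ at $J+1$ Chebyshev nodes and differentiate the interpolant. The Lagrange basis polynomials are bounded by an absolute constant, so their $m$th derivatives are at most $C_mJ^{2m}$. The total error is at most $C_mJ^{2m+1}(e_n+5^{-J})$. $\square$

### 4.5 Proof of Proposition 2.5

(a) The rescaled marks have second moment at most $D$. Their mean $u_s'$ satisfies $|u'_s|\le1$ and $|u'_s-u_s|\le2\eta$. Lemmas 4.1–4.3 apply with $u'_s$ in place of $u_s$. This replacement changes $e^{-Y_s}$ by at most $(T-t)\eta X_se^{-tX_s}\le\kappa\eta$.

(b) For each variant and group, independently subsample $\mathrm{poi}((1-\varepsilon)k_j)$ alleles without replacement, stopping at $k_j$. The probability that any request exceeds $k_j$ is at most

$$nG\,e^{-\varepsilon^2\min_jk_j/2}\le1/n.$$

Outside this event, the counts can be coupled to agree with the Poisson model with group sizes $(1-\varepsilon)k_j$. That model has parameters $T/(1-\varepsilon)$, $\kappa$ and $D$, so its exponent lies in $[(1-\varepsilon)\theta,\theta]$. Since the output is clipped, the exceptional event adds at most $n^{-1/2}$ to the error.

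For the lower bounds, return to the priors $\Pi_\pm$ and the parameter $\varepsilon$ of Section 4.3. These priors give mass $O_\varepsilon(n^{-2})$ to $|x|^2>8\varepsilon^{-1}\log n$. Move that mass to the origin. Every allele then carries a given variant with probability $b=O_\varepsilon(1/(\sqrt n\log n))$.

Split each Poisson count uniformly among the alleles of its group, and record which alleles are hit. This produces independent Bernoulli variables with parameters $1-e^{-b}$. The squared Hellinger distance from each to a Bernoulli variable with parameter $b$ is $O(b^3)$. Summed over all alleles and variants, this is $O_\varepsilon(1/\log n)$. For large $n$, the two binomial data laws are therefore within total variation distance $1/3$, and the testing argument applies.

Finally, let $b_l$ be the probability that target allele $l$ carries a given variant, and let $Y=\sum_lb_l=\langle R,p\rangle$. Since $b_l\le\max_ip_i\le Y/\min_iR_i$,

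$$0\le e^{-Y}-\prod_l(1-b_l)\le\frac e2\,e^{-Y}\sum_lb_l^2\le\frac{eY^2e^{-Y}}{2\min_iR_i}\le\frac1{\min_iR_i}.\qquad\square$$
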